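# SDN Controller Placement at the Edge: Tight Approximation Bounds With and Without Uniform Synchronization Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Edge controller placement balances the cost of assigning nodes to controllers against the cost of synchronizing the controllers. Qin, Poularakis, Iosifidis and Tassiulas obtain 1/2 of the optimal savings, measured from an upper bound on the cost, when all load-dependent synchronization costs are equal. We remove this uniformity assumption and raise the ratio to 2/3 − ε with a deterministic algorithm. The upper bound must be at least the cost of every policy that assigns all nodes to one controller, as the cost of the worst feasible policy always is. Unless P = NP, the constant 2/3 is optimal, and no constant is possible if the condition on the bound is dropped. For uniform costs and any valid upper bound, which is the original setting, we give a randomized algorithm with ratio β\* − ε for a constant β\* > 0.53. This constant is optimal under the Unique Games Conjecture.**

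## I. Introduction

### A. Motivation

A Software Defined Networking (SDN) controller placed near the edge manages nearby nodes cheaply. It must also exchange state with every other controller, and part of this traffic grows with the number of nodes it manages. Qin et al. [1] measured these effects and formulated the edge controller placement (ECP) problem.

Their main theorem concerns the *savings* of a placement, that is, an upper bound $f^{ub}$ minus its cost. When the load-dependent synchronization cost is the same for every pair of controllers, the savings are submodular. The randomized greedy algorithm of [3] then attains half of the optimum. This leaves two issues:

1) *Uniform costs*: Synchronization costs normally vary with the path between the controllers. In the evaluation of [1] they are proportional to hop counts, so the theorem does not cover those instances.

2) *The ratio 1/2*: Polynomially many value queries cannot give a better constant for general submodular functions [4]. An improvement has to use the structure of ECP.

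We therefore ask: *What can be guaranteed for arbitrary synchronization costs? Is 1/2 the right constant even for uniform ones?*

### B. Methodology and Contributions

For arbitrary costs, we guess one controller of an optimal policy and use it as a fallback for all nodes. The guess strengthens a linear relaxation, which we round in two complementary ways. For uniform costs, we rewrite the savings as a constraint satisfaction problem and use semidefinite programming. Our results are listed below and in Table I.

- *Arbitrary Costs*. We obtain ratio $2/3-\varepsilon$ deterministically for all nonnegative costs, provided that $f^{ub}\ge W$. Here $W$ is the highest cost of a policy that assigns all nodes to one controller (Theorem 1).
- *Uniform Costs*. Under exactly the assumptions of [1], we obtain expected ratio $\beta^*-\varepsilon$, where $\beta^*>0.53$ is optimal under the Unique Games Conjecture (Theorem 2). We characterize $\beta^*$ as an integrality ratio but do not determine its numerical value.
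- *Hardness*. For arbitrary costs, exceeding $2/3$ by a constant is NP-hard, even when $f^{ub}$ is the cost of the worst feasible policy. With the smallest valid $f^{ub}$, every constant ratio is NP-hard (Theorem 3).

TABLE I. APPROXIMATION RATIOS FOR THE SAVINGS.

| Load-dependent costs | Bound $f^{ub}$ | Ratio in [1] | This paper | Limit unless P = NP |
|---|---|---|---|---|
| arbitrary | at least $W$ | none | $2/3-\varepsilon$ | $2/3$ |
| uniform | any valid bound | $1/2$ | $\beta^*-\varepsilon$ | $\beta^*$ (Unique Games) |
| arbitrary | smallest valid bound | none | none | no constant |

Section II gives the model, Section III the algorithms and Section IV the hardness results. Section V discusses earlier work, and Section VI concludes. The lemmas are proved in the appendices.

## II. Modeling the Controller Placement Problem

We use the model of [1]. There is a set $\mathcal N$ of $N$ nodes, and a subset $G\subseteq\mathcal N$ of *hosts* can run a controller. A cloud controller $c$ is always open. Let $H=G\cup\{c\}$, and write $X^+=X\cup\{c\}$ for a placement $X\subseteq G$.

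Assigning node $n$ to $m\in H$ costs $d_{nm}$. For $m,l\in H$, let $q_{ml}=\gamma w^{con}_{ml}$ and $w_{ml}=\gamma w^{dep}_{ml}$ be the constant and load-dependent synchronization costs of [1], multiplied by the balancing weight $\gamma$. All data are nonnegative rationals. We call an instance *uniform* if all $w_{ml}$ are equal.

A *policy* consists of a placement $X$ and an assignment $\sigma:\mathcal N\to X^+$. Its cost is
$$J(X,\sigma)=\sum_{m,l\in X^+}q_{ml}+\sum_{n\in\mathcal N}\Big(d_{n\sigma(n)}+\sum_{l\in X^+}w_{\sigma(n)l}\Big).$$
Let $f(X)=\min_\sigma J(X,\sigma)$, which is computed node by node. Let $f^*$ and $f^{\max}$ be the minimum and maximum of $f$.

A bound $f^{ub}$ is *valid* if $f^{ub}\ge f^{\max}$. The savings are $\widehat f=f^{ub}-f$. A placement has *ratio* $\beta$ if $\widehat f(X)\ge\beta\max\widehat f$, or equivalently
$$f(X)\le\beta f^*+(1-\beta)f^{ub}.\tag{1}$$

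For $r\in H$, let $W_r$ be the cost of opening all hosts and assigning every node to $r$. Put $W=\max_rW_r$, and let $J^{\max}$ be the highest cost of any policy. Assigning all nodes to the cloud shows that $f(X)\le W_c$. Hence
$$f^{\max}\le W\le J^{\max}.$$
Thus $W$ is an easily computed valid bound, and any upper bound on the objective $J$ is at least $W$.

## III. Optimization Algorithms

### A. Arbitrary synchronization costs

Fix a fallback controller $r\in H$. For $x\in[0,1]^H$, define
$$s_m(x)=\sum_{l\in H\setminus\{m\}}w_{ml}(1-x_l),\qquad b_{nm}=\Big(d_{nr}+\sum_{l\in H}w_{rl}\Big)-\Big(d_{nm}+\sum_{l\in H}w_{ml}\Big).$$
The quantity $s_m$ is what a node assigned to $m$ saves because other hosts are closed. The numbers $b_{nm}$ can be negative, and $b_{nr}=0$. If $x$ is the indicator vector of $X^+$, then
$$W_r-J(X,\sigma)=\sum_{m,l\in H}q_{ml}(1-x_mx_l)+\sum_n\big(b_{n\sigma(n)}+s_{\sigma(n)}(x)\big).\tag{2}$$

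We want $r$ to be the controller with the largest $s_r$ in an optimal placement. For a rational $\varepsilon\in(0,2/3)$, we guess this largest value from the set
$$\mathcal D_r=\{j\varepsilon w_{rl}:\ l\in H,\ j=0,1,\dots,\lceil N/\varepsilon\rceil\}.$$
For $D\in\mathcal D_r$, let $\mathrm{LP}(r,D)$ be the following linear program in nonnegative variables:
$$\begin{aligned}
\max\quad&\sum_{m,l}q_{ml}\theta_{ml}+\sum_{n,m}\Big(b_{nm}y_{nm}+\sum_{l\ne m}w_{ml}\phi_{nml}\Big)\\
\text{s.t.}\quad&x_c=x_r=1,\qquad y_{nm}\le x_m\le1,\qquad \textstyle\sum_my_{nm}=1,\\
&\theta_{ml}\le\min\Big\{1,\textstyle\sum_{k\in\{m,l\}}(1-x_k)\Big\},\qquad \phi_{nml}\le\min\{y_{nm},1-x_l\},\\
&\textstyle\sum_{l\ne m}w_{ml}\phi_{nml}\le Dy_{nm},\qquad s_r(x)\ge(1-\varepsilon)D.
\end{aligned}$$
The last line expresses the guess. It lets the savings at $r$ compensate for the synchronization savings that rounding loses elsewhere.

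**Lemma 1:** For some $r\in H$ and $D\in\mathcal D_r$, the program $\mathrm{LP}(r,D)$ has a feasible solution of value at least $W_r-f^*$, and $ND\le2(W_r-f^*)$.

Next, consider $\pi\in[0,1]^H$ with $\pi_c=\pi_r=1$. Let $R$ contain each $m$ independently with probability $\pi_m$, and set
$$\Phi(\pi)=\sum_{m,l}q_{ml}\Pr[\{m,l\}\not\subseteq R]+\sum_n\mathbb E\max_{m\in R}\big(b_{nm}+s_m(\pi)\big).$$

**Lemma 2:** Given $\pi$, a placement $X$ with $W_r-f(X)\ge\Phi(\pi)$ can be found in deterministic polynomial time.

Our first choice of $\pi$ is the LP vector $x$. To define the second, put $\eta=11/13$ and, for $z\in[0,1]$,
$$\kappa(z)=\frac12+\frac z2-\frac{z^2}4,\qquad \psi(z)=\kappa\big(\min\{z,\tfrac14\}\big),\qquad h(z)=\max\{\eta(1-z),\ \psi(1-z)\}.$$
The function $\psi$ is concave and nondecreasing, with values in $[1/2,39/64]$. The function $h$ is nonincreasing, with values in $[1/2,\eta]$. Set
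$$\tilde x_c=\tilde x_r=1,\qquad \tilde x_m=1-h(x_m)\quad\text{for }m\notin\{c,r\}.\tag{3}$$

The analysis divides each fractional assignment $y$ between the two roundings, using
$$u(y)=\begin{cases}\frac32y^2,&0\le y\le\frac12,\\[2pt] y-\frac12(1-y)^2,&\frac12<y\le1,\end{cases}\qquad v(y)=y-\frac{u(y)}2.$$
Note that $0\le u(y)\le\min\{y,\frac32y^2\}$ and $u(y)+2v(y)=2y$.

**Lemma 3:** Let $y_1,\dots,y_k>0$ have sum at most one, and let $y\in[0,1]$. Then

(a) $\sum_iu(y_i)\le1-\prod_i(1-y_i)$;

(b) $\sum_iv(y_i)\le1-\prod_ih(y_i)$;

(c) $yu(y)+2\psi(y)v(y)+y-(1-\eta)u(y)\ge2y$.

**Lemma 4:** Every feasible solution of $\mathrm{LP}(r,D)$ with value $\Lambda$ satisfies
$$\tfrac13\Phi(x)+\tfrac23\Phi(\tilde x)\ge\tfrac23\Lambda-\tfrac13\varepsilon ND.$$

These lemmas lead to Algorithm 1 and to our main theorem.

**Algorithm 1: Two Roundings with a Fallback Controller**

1. For each $r\in H$ and $D\in\mathcal D_r$, solve $\mathrm{LP}(r,D)$. Skip infeasible programs.
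2. For each solution, apply Lemma 2 to $x$ and to the vector $\tilde x$ in (3).
3. Return the cheapest placement found, with its best assignment.

**Theorem 1:** For arbitrary nonnegative costs and every $f^{ub}\ge W$, Algorithm 1 has ratio $2/3-\varepsilon$. It is deterministic and runs in time polynomial in the input size and $1/\varepsilon$.

*Proof:* The algorithm solves $O(N^3/\varepsilon)$ programs of polynomial size. Take $r$ and $D$ from Lemma 1. By Lemmas 2 and 4, one of the two placements for this pair satisfies
$$W_r-f(X)\ge\tfrac23(W_r-f^*)-\tfrac13\varepsilon ND\ge(\tfrac23-\varepsilon)(W_r-f^*).$$
Since $W_r\le f^{ub}$, this implies (1). ∎

### B. Uniform synchronization costs

For uniform instances we can allow every valid $f^{ub}$, given as part of the input. Identify $X$ with $x\in\{0,1\}^G$, and write $\mathrm{OR}_T=\max_{j\in T}x_j$. Consider the predicates
$$x_i,\qquad 1-x_i,\qquad (1-x_i)\,\mathrm{OR}_T\quad(T\ne\emptyset,\ i\notin T).\tag{4}$$

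**Lemma 5:** For a uniform instance and a valid $f^{ub}$, the function $\widehat f$ can be written in polynomial time as a nonnegative constant plus a nonnegative combination of predicates (4). Conversely, every such combination equals $\widehat f$ for a uniform instance and a valid bound, both constructible in polynomial time.

Let $\mathcal C_K$ be the problem of maximizing a nonnegative combination of predicates (4) with $|T|\le K$. Its *basic semidefinite relaxation* chooses unit vectors $e_0$ and $e_i$ $(i\in G)$, and for each predicate a local distribution on the values of its variables. Each local distribution must satisfy
$$\mathbb E[2x_i-1]=e_0\cdot e_i,\qquad \mathbb E[(2x_i-1)(2x_j-1)]=e_i\cdot e_j$$
for its variables. The objective is the weighted sum of the local probabilities that the predicates hold.

Let $\beta_K$ be the infimum, over instances, of the true optimum divided by the relaxed optimum. Put $\beta^*=\inf_K\beta_K$. We use two known results, for fixed $K$ and $\varepsilon>0$:

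- $\mathcal C_K$ has a randomized polynomial-time algorithm with expected ratio $\beta_K-\varepsilon$ (Raghavendra and Steurer [6]).
- Under the Unique Games Conjecture, ratio $\beta_K+\varepsilon$ is NP-hard for $\mathcal C_K$ (Raghavendra [5]).

Errors measured against the total weight in these results become relative errors here, because a uniformly random assignment satisfies each predicate with probability at least $1/4$.

**Lemma 6:** $\beta^*>0.53$.

**Theorem 2:** Fix $\varepsilon>0$. For uniform instances with any valid $f^{ub}$, there is a randomized polynomial-time algorithm with expected ratio $\beta^*-\varepsilon$. Under the Unique Games Conjecture, ratio $\beta^*+\varepsilon$ is NP-hard.

*Proof:* Assume $\varepsilon<1/2$, let $\delta=\varepsilon/3$, and choose $K$ with $(1-\delta)^K\le\delta$. Apply Lemma 5 and set the constant aside, since it can only improve the ratio. Replace every predicate with $|T|>K$ by $1-x_i$. This does not decrease the optimum. Solve the resulting instance of $\mathcal C_K$ with expected ratio $\beta^*-\delta$, and then open each closed host independently with probability $\delta$.

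A satisfied predicate that was not replaced stays satisfied with probability at least $1-\delta$. If a replacement $1-x_i$ was satisfied, the original predicate ends up satisfied with probability at least $(1-\delta)(1-(1-\delta)^K)\ge1-2\delta$. The expected ratio is therefore at least $\beta^*-3\delta$.

For hardness, choose $K$ with $\beta_K<\beta^*+\varepsilon/2$, and combine [5] with the converse in Lemma 5. ∎

A recent preprint [7] gives a proof of the Unique Games Conjecture. With that result, the hardness in Theorem 2 is ordinary NP-hardness. Nothing else in this paper depends on it.

## IV. Hardness Results

We now show that the constant in Theorem 1 cannot be raised and that its condition on $f^{ub}$ cannot simply be dropped.

**Lemma 7:** For every fixed integer $k\ge4$, it is NP-hard to distinguish $f^*\le2/k$ from $f^*\ge1-1/k$ on instances with $J^{\max}\le3+1/k$, $q=0$ and symmetric $w$.

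**Theorem 3:** Fix $\varepsilon\in(0,1/3)$. The following tasks are NP-hard, even with $q=0$ and symmetric $w$:

(i) attaining ratio $2/3+\varepsilon$ with $f^{ub}=W$, or with $f^{ub}=J^{\max}$;

(ii) attaining ratio $N^{-1+\varepsilon}$ with $f^{ub}=f^{\max}$.

*Proof:* (i) Take $k>1/\varepsilon$ in Lemma 7. If $f^*\le2/k$, then by (1) a placement with the stated ratio costs at most
$$(\tfrac23+\varepsilon)\tfrac2k+(\tfrac13-\varepsilon)(3+\tfrac1k)\le1-3\varepsilon+\tfrac2k<1-\tfrac1k.$$
Its cost therefore distinguishes the two cases.

(ii) Let the nodes be the vertices of a graph, all of them hosts. Set $d_{nn}=0$ and all other assignment costs to one. Set $w_{ml}=1$ for adjacent $m,l$, and all other synchronization costs to zero. A node pays zero if it is open and has no open neighbor. Otherwise its best cost is one, attained at the cloud.

Thus $f^{\max}=N$, and $\widehat f(X)$ counts the isolated vertices in the subgraph induced by $X$. These vertices form an independent set, and every independent set arises in this way. Approximating maximum independent set within $N^{1-\varepsilon}$ is NP-hard [8]. ∎

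## V. Related Work

Heller et al. [9] introduced controller placement. The closest work to ours is [1], which supplies the model, the savings objective and the ratio $1/2$. Its journal version [2] also treats leader-based synchronization, and Soleymanifar et al. [10] give clustering heuristics. For general nonnegative submodular functions, the ratio $1/2$ can also be attained deterministically [11]. We know of no earlier ratio above $1/2$ for ECP in the setting of either Theorem 1 or Theorem 2.

Measuring a location policy against a worst-case reference value goes back to Cornuéjols, Fisher and Nemhauser [12]. Ageev and Sviridenko [13] obtain ratio $0.828$ under such a measure for ordinary facility location, through a connection with MAX SAT. Likewise, if an ECP instance is uniform *and* $f^{ub}\ge W$, its savings form a weighted MAX SAT objective, and ratios above $2/3$ are already available [14]. These results do not cover heterogeneous $w$, where the cost of a chosen controller depends on which others are open.

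Several of our tools are borrowed. The product variables follow the linearization of [15], also used in [1]. Combining two roundings and transforming LP values nonlinearly are ideas from [14], and using random noise to satisfy long clauses is familiar from MAX SAT. Lemma 5 uses a special case of submodular duality [16]. Lemma 6 combines the roundings of [17] and [18], and the optimality in Theorem 2 is inherited from [5], [6]. The variance calculation in Lemma 7 is that of the leftover hash lemma [19].

## VI. Conclusion & Future Work

For arbitrary costs and $f^{ub}\ge W$, the approximation threshold for the savings in ECP is $2/3$ unless P = NP. For uniform costs and any valid bound, the ratio $1/2$ can be improved, and the threshold under the Unique Games Conjecture is $\beta^*$. The numerical value of $\beta^*$ remains open. It would also be useful to find faster algorithms and to test them on edge topologies, since our results concern worst-case guarantees only.

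## Appendix A: Proof of Lemma 1

Let $(X^*,\sigma^*)$ be optimal, with indicator variables $x,y$. Choose an open controller $r$, possibly $c$, that maximizes $s_r(x)$, and put $D^*=s_r(x)$. Applying (2) to $X^*$ with all nodes assigned to $r$ gives $ND^*\le W_r-f^*$.

If $D^*=0$, take $D=0$. Otherwise let $w_{rl}$ be the largest term in the sum $D^*$, so that $w_{rl}\le D^*\le Nw_{rl}$. Round $D^*$ up to a multiple $D$ of $\varepsilon w_{rl}$. In both cases $D\in\mathcal D_r$ and $D^*\le D\le(1+\varepsilon)D^*$. In particular, $ND\le2(W_r-f^*)$.

Set $\theta_{ml}=1-x_mx_l$ and $\phi_{nml}=y_{nm}(1-x_l)$. The last line of the program holds because $s_m(x)\le D$ for every open $m$, and $s_r(x)=D^*\ge(1-\varepsilon)D$. The other constraints are immediate. By (2), the value is $W_r-f^*$. ∎

## Appendix B: Proof of Lemma 2

For each node $n$, fix an ordering of $H$ by nonincreasing $b_{nm}+s_m(\pi)$. Open $R$, and assign $n$ to the first member of $R$ in its ordering.

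Condition on $n$ being assigned to $m$. This says exactly that $m$ is open and its predecessors are closed. Each $l\ne m$ is then closed with probability either $1$ or $1-\pi_l$. Since $w\ge0$, the conditional expectation of $s_m(\mathbf 1_R)$ is at least $s_m(\pi)$. Hence the expectation of (2) under this policy is at least $\Phi(\pi)$.

With the orderings held fixed, (2) is a sum of polynomially many terms. Each is a constant times the indicator that certain hosts are open and certain others are closed. Its expectation can therefore be computed exactly after any hosts have been fixed. Fix the hosts one at a time without decreasing the conditional expectation. Finally, switch to the best assignment, which can only lower the cost. ∎

## Appendix C: Proof of Lemma 3

Call $y_i$ *small* if $y_i\le1/2$. At most one entry is not small. If there is one, write it as $1-z$ with $0\le z<1/2$. Let $Y$ and $Z$ be the sum and the sum of squares of the small entries. Then $Z\le Y/2$ and $Z\le Y^2$. If there is a large entry, then also $Y\le z$.

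**Part (a).** By Bonferroni's inequality,
$$1-\prod_{\text{small}}(1-y_i)\ge Y-\tfrac12(Y^2-Z).$$
If all entries are small, the right side is at least $(Y+Z)/2\ge3Z/2$, as required. Otherwise, the right side of (a) minus its left side is at least
$$zY-\tfrac z2(Y^2-Z)+\tfrac12z^2-\tfrac32Z\ \ge\ zY+\tfrac12z^2-\tfrac32Y^2\ \ge0.$$

**Part (b).** For $0<y\le1/2$ we have $h(y)=\max\{\eta(1-y),39/64\}$. We first show that
$$h(y)\le(3y/4)^y.\tag{5}$$
The minimum of the right side is $e^{-4/(3e)}>0.612>39/64$. For the other term, let $g(y)=y\ln(3y/4)-\ln(1-y)$. Then $g''\ge1$, $g(0.15)>-0.1653$ and $|g'(0.15)|<0.01$. Taylor's theorem gives
$$g(y)>-0.1653-\tfrac12(0.01)^2>-0.167>\ln\eta,$$
which proves (5).

If all entries are small, the weighted arithmetic-geometric mean (AM-GM) inequality gives
$$\prod_ih(y_i)\le1^{1-Y}\prod_i(3y_i/4)^{y_i}\le1-Y+\tfrac34Z=1-\sum_iv(y_i).$$

Now suppose that there is a large entry. It satisfies $h(1-z)=\psi(z)\le\kappa(z)=1-v(1-z)$, which settles the case with no small entries. We claim that
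$$\psi(z)h(y)^{z/y}\le\kappa(z)-z+\tfrac34yz\qquad(0<y\le z\le\tfrac12).\tag{6}$$
Given (6), AM-GM with weights $y_i/z$ and $1-Y/z$ yields
$$\psi(z)\prod_{\text{small}}h(y_i)\le\Big(1-\frac Yz\Big)\psi(z)+\sum_{\text{small}}\frac{y_i}z\,\psi(z)h(y_i)^{z/y_i}\le\kappa(z)-Y+\tfrac34Z.$$
This is (b).

To prove (6), fix $y$ and put $t=h(y)^{1/y}$, so that $t\le3y/4$ by (5). Let
$$F(z)=\kappa(z)-z+\tfrac34yz-\psi(z)t^z.$$
On $[\max\{y,1/4\},1/2]$ the function $\psi$ is constant, so $F$ is concave. On $[y,1/4]$, if this interval is nonempty, write $\lambda=\ln(1/t)$. Then
$$F''(z)=-\tfrac12(1-t^z)-\lambda t^z\big(\lambda\kappa(z)-(1-z)\big).$$
The function $\ln(4/(3z))+2z$ decreases on $(0,1/4]$ and exceeds $2$ at $1/4$. Hence $\lambda\ge\ln(4/(3z))\ge2(1-z)$. As $\kappa\ge1/2$, we get $F''\le0$ here too. It remains to check three endpoints.

1) At $z=y$, the right side of (6) is $(1-y+y^2)/2\ge3/8$. If $h(y)=39/64$, the left side is at most $(39/64)^2<3/8$. Otherwise it is at most $\eta(1-y^2)/2$, because $\psi(y)\le(1+y)/2$. It then suffices that $24y^2-13y+2\ge0$, which holds since the discriminant is negative.

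2) At $z=1/2$, the right side is at least $3/16+t/2\ge\sqrt{3t/8}\ge\frac{39}{64}\sqrt t$.

3) At $z=1/4$, when $y\le1/4$, put $a=(3y/4)^{1/4}<2/3$. Then $64F(1/4)\ge23+16a^4-39a$. This polynomial decreases on $[0,2/3]$ and equals $13/81$ at $2/3$.

**Part (c).** Since $2v=2y-u$, the claim is equivalent to
$$y(2\psi(y)-1)\ge u(y)\big(\psi(y)+\tfrac2{13}-y\big).$$
This is clear if the last factor is nonpositive. Otherwise, since $u(y)\le\frac32y^2$, it suffices to show that
$$2\psi(y)-1\ge\tfrac32y\big(\psi(y)+\tfrac2{13}-y\big).$$
For $y\le1/4$, the left side is $y(1-y/2)$ and the right side is at most $y(51/52-3y/4)$. For $y\ge1/4$, the left side is $7/32=0.21875$ and the right side is at most $\frac38(635/832)^2<0.2185$. ∎

## Appendix D: Proof of Lemma 4

We compare $\Phi$ with the LP objective term by term.

**Constant synchronization costs.** Fix $m,l$, and let $T=\{m,l\}\setminus\{c,r\}$. If $T$ is empty, then $\theta_{ml}=0$. If $|T|=1$, each rounding closes its member with probability at least $\eta\theta_{ml}$. If $|T|=2$, the first rounding closes some member with probability
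$$1-x_mx_l\ge1-(1-\theta_{ml}/2)^2\ge\tfrac34\theta_{ml}.$$
The second does so with probability at least $3/4$, since $h\ge1/2$. In every case, both roundings collect at least $\frac23q_{ml}\theta_{ml}$.

**Node costs.** Fix $n$ and omit it from the notation. Sums over $m$ range over the controllers with $y_m>0$. Write $u_m=u(y_m)$, $v_m=v(y_m)$ and
$$\delta_m=\frac1{y_m}\sum_{l\ne m}w_{ml}\phi_{ml}\in[0,D].$$
The node contributes $\sum_my_m(b_m+\delta_m)$ to $\Lambda$. We have
$$s_m(x)\ge y_m\delta_m,\qquad s_m(\tilde x)\ge\psi(y_m)\delta_m,\qquad s_r(\tilde x)\ge\eta s_r(x).\tag{7}$$
The first inequality follows from $\phi_{ml}\le1-x_l$, and the third from $h(z)\ge\eta(1-z)$. For the second, $\phi_{ml}=0$ when $l\in\{c,r\}$. For other $l$, monotonicity and concavity of $\psi$ give
$$1-\tilde x_l\ge\psi(1-x_l)\ge\psi(\phi_{ml})\ge\psi(y_m)\phi_{ml}/y_m.$$

Let $E_1$ and $E_2$ be the node's terms in $\Phi(x)$ and $\Phi(\tilde x)$. Since $x_m\ge y_m$, Lemma 3(a) shows that the first rounding meets any set $S$ with probability at least $\sum_{m\in S}u_m$. Put $V_m=b_m+s_m(x)$. As $r$ is always open,
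$$E_1=V_r+\int_{V_r}^\infty\Pr[\exists m\in R:V_m>\tau]\,d\tau\ \ge\ V_r+\sum_mu_m\max\{V_m-V_r,0\}.$$
Using $V_r=s_r(x)$, $\sum_my_m=1$ and (7), we obtain
$$E_1\ge\sum_m\big[u_m(b_m+y_m\delta_m)+(y_m-u_m)s_r(x)\big].$$
The second rounding closes each $m$ with probability at most $h(y_m)$. The same argument with Lemma 3(b) gives
$$E_2\ge\sum_m\big[v_m(b_m+\psi(y_m)\delta_m)+(y_m-v_m)\eta s_r(x)\big].$$

Add the first bound to twice the second. In the term for $m$, the coefficient of $b_m$ is exactly $2y_m$, so the sign of $b_m$ does not matter. The coefficient of $s_r(x)$ is $y_m-(1-\eta)u_m\in[0,y_m]$. Moreover, $s_r(x)\ge(1-\varepsilon)D\ge\delta_m-\varepsilon D$. Therefore
$$\begin{aligned}
E_1+2E_2&\ge\sum_m\Big[2y_mb_m+\delta_m\big(y_mu_m+2\psi(y_m)v_m+y_m-(1-\eta)u_m\big)\Big]-\varepsilon D\\
&\ge2\sum_my_m(b_m+\delta_m)-\varepsilon D,
\end{aligned}$$
by Lemma 3(c). Divide by three, sum over the nodes and add the constant synchronization terms. ∎

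## Appendix E: Proof of Lemma 5

In a uniform instance, the total load-dependent cost is affine in $x$ and does not depend on the assignment. Also, $-x_mx_l=\mathrm{OR}_{\{m,l\}}-x_m-x_l$ for hosts $m,l$. With $\mathrm{OR}_\emptyset=0$, we have
$$d_{nc}-\min_{m\in X^+}d_{nm}=\int_0^{d_{nc}}\mathrm{OR}_{\{m\in G:\,d_{nm}\le\tau\}}\,d\tau.$$
Hence $\widehat f=\ell+\sum_Sa_S\mathrm{OR}_S$, with $\ell$ affine, $a_S\ge0$ and polynomially many nonempty sets $S$. For every $t\in[0,1]^G$,
$$\ell(t)+\sum_Sa_S\max_{i\in S}t_i=\int_0^1\widehat f(\{i:t_i>\tau\})\,d\tau\ge0.$$
By the minimax theorem, there are probability vectors $(\alpha_{Si})_{i\in S}$ such that
$$\ell'(t)=\ell(t)+\sum_Sa_S\sum_{i\in S}\alpha_{Si}t_i$$
is nonnegative on the whole cube. They can be found by linear programming, since the minimum of an affine function on the cube is its constant term plus its negative coefficients. For the same reason, $\ell'$ is a nonnegative combination of $1$, $t_i$ and $1-t_i$. Finally,
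$$\widehat f=\ell'+\sum_S\sum_{i\in S}a_S\alpha_{Si}(\mathrm{OR}_S-x_i),\qquad \mathrm{OR}_S-x_i=(1-x_i)\mathrm{OR}_{S\setminus\{i\}}.$$

Conversely, any combination as in the lemma has the form $a_0+\sum_Sa_S\mathrm{OR}_S-\sum_i\lambda_ix_i$ with $a_S,\lambda_i\ge0$. Create a host for each variable, with zero assignment costs. For each $S$, create a non-host node with assignment cost zero on $S$ and $a_S$ elsewhere. Set $q_{ic}=\lambda_i$ and all other synchronization costs to zero. With $f^{ub}=a_0+\sum_Sa_S$, the savings equal the given combination. The combination is nonnegative, so the bound is valid. ∎

## Appendix F: Proof of Lemma 6

Take a relaxed solution for any $K$, with marginals $\bar x_i=(1+e_0\cdot e_i)/2$. Consider a predicate that holds with local probability $z$.

*Independent rounding* sets $x_i=1$ with probability $1/4+\bar x_i/2$. A unary predicate then holds with probability $1/4+z/2\ge3z/4$. For $(1-x_i)\mathrm{OR}_T$ with $|T|=s$, we have $1-\bar x_i\ge z$ and $\sum_{j\in T}\bar x_j\ge z$. By AM-GM, it holds with probability at least
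$$P_s=\frac{1+2z}4\Big[1-\Big(\frac34-\frac z{2s}\Big)^s\Big].$$
Here $P_1=(1+2z)^2/16\ge z/2$, and $P_2-9z/16=(1-z)^2(7-2z)/64\ge0$.

For $s\ge3$, the bracket is concave in $z$ and at least $8/15$ at $z=0$. It is at least $4/5$ at $z=1$, using $(7/12)^3<1/5$ for $s=3$ and $(3/4)^4e^{-2/3}<1/5$ for $s\ge4$. Thus $P_s\ge(1+2z)(2+z)/15\ge3z/5$.

*Hyperplane rounding* sets $x_i=1$ when $e_i$ and $e_0$ lie on the same side of a random hyperplane through the origin. The directed-cut analysis of [17] gives
$$\Pr[x_i=0,\ x_j=1]\ge0.796\cdot\tfrac14(1-e_0\cdot e_i+e_0\cdot e_j-e_i\cdot e_j).$$
The right side is $0.796$ times the local probability of the same event. For some $j\in T$, that local probability is at least $z/s$.

Use hyperplane rounding with probability $1/9$ and independent rounding otherwise. The resulting factors are at least $2/3$ for unary predicates, $4.796/9$ for $s=1$, $4.898/9$ for $s=2$ and $8/15$ for $s\ge3$. All exceed $0.532$, independently of $K$. ∎

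## Appendix G: Proof of Lemma 7

A Label Cover instance consists of a biregular bipartite graph with sides $A$ and $B$, alphabets $\Sigma_A$ and $\Sigma_B$, and a map $p_{ab}:\Sigma_A\to\Sigma_B$ for each edge. A labeling $\ell$ satisfies $ab$ if $p_{ab}(\ell(a))=\ell(b)$. For every fixed $\delta>0$, there are constant-size alphabets for which it is NP-hard to distinguish satisfiable instances from those where every labeling satisfies at most a $\delta$ fraction of the edges [20], [21]. Take $\delta=k^{-3}$.

**Construction.** There are three kinds of nodes.

- There is a *label host* $(a,i)$ for each $a\in A$ and $i\in\Sigma_A$. Let $C=|A||\Sigma_A|$ be their number.
- There are $C$ *hash hosts* for each triple $(b,g,j)$, where $b\in B$, $g:\Sigma_B\to\{1,\dots,k\}$ is any function and $j\in\{1,\dots,k\}$. Let $L$ be the set of hash hosts.
- Each $a\in A$ has $k|G|$ non-host *clients*. Let $P=k|G||A|$ be the total number of clients.

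The construction has polynomial size. Define a distribution $\mu_{a,i}$ on $L$ as follows. Choose a neighbor $b$ of $a$ and a function $g$ uniformly, and then choose a uniform copy of $(b,g,g(p_{ab}(i)))$. Set
$$w_{(a,i),l}=w_{l,(a,i)}=\mu_{a,i}(l)/P\qquad(l\in L),$$
and set all other synchronization costs to zero. Since $\mu_{a,i}(l)\le1/C$, every row of $w$ sums to at most $1/P$.

A client of $a$ has assignment cost zero at the hosts $(a,i)$ and $1/P$ elsewhere. A hash host has assignment cost zero at itself and $1/|L|$ elsewhere. Label hosts have zero assignment costs. As $N=P+|G|$, we get $J^{\max}\le2+N/P\le3+1/k$.

**Satisfiable case.** Let $\ell$ satisfy all edges. Open the hosts $(a,\ell(a))$ and all hash hosts with $j\ne g(\ell(b))$. The support of each $\mu_{a,\ell(a)}$ is closed, so the clients of $a$ pay nothing at $(a,\ell(a))$. Label hosts pay nothing at the cloud.

Open hash hosts serve themselves, at total cost at most $|G|/P\le1/k$. Closed hash hosts form a $1/k$ fraction of $L$ and pay $1/k$ in total at the cloud. Hence $f^*\le2/k$.

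**Unsatisfiable case.** Suppose that no labeling satisfies more than a $\delta$ fraction of the edges. Take any policy, and let $T$ be its set of closed hash hosts. These nodes pay at least $|T|/|L|$ in total. Choose $\ell(a)$ to maximize $\mu_{a,i}(T)$ over $i$. Every client of $a$ pays at least $(1-\mu_{a,\ell(a)}(T))/P$. If $\mu$ is the average of the distributions $\mu_{a,\ell(a)}$, then
$$J\ge1-\big(\mu(T)-|T|/|L|\big).\tag{8}$$

Let $\nu_b$ be the distribution of $p_{ab}(\ell(a))$ for a uniform neighbor $a$ of $b$. Labeling each $b$ with a most likely value of $\nu_b$ shows that
$$\mathbb E_b\sum_i\nu_b(i)^2\le\mathbb E_b\max_i\nu_b(i)\le\delta.$$
By biregularity, the density of $\mu$ with respect to the uniform distribution on $L$ is
$$\rho(b,g,j)=k\sum_{i\in\Sigma_B}\nu_b(i)\,\mathbf 1[g(i)=j].$$
For fixed $b,j$ and uniform $g$, these indicators are independent with mean $1/k$. So $\rho$ has mean one and variance $(k-1)\sum_i\nu_b(i)^2$. By the Cauchy–Schwarz inequality,
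$$\mu(T)-|T|/|L|\le\sqrt{\mathbb E(\rho-1)^2}\le\sqrt{k\delta}=1/k.$$
Together with (8), this gives $f^*\ge1-1/k$. ∎
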